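# Near-optimal dequantization of spectral proper orthogonal decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erle, Halpenny, Mengaldo and Luongo gave a quantum algorithm for spectral proper orthogonal decomposition (SPOD) that finds all energies above a fraction $\tau$ of the total, to additive error $\epsilon\le\tau$, with $\tilde O(1/(\epsilon\tau))$ queries. Their classical counterpart requires Fourier-sparse time series and has a large polynomial overhead. We give a classical algorithm that finds these energies, with their frequencies and multiplicities, using $\tilde O(1/\epsilon^2)$ sample-and-query accesses to the snapshot matrix and $\tilde O(1/(\epsilon\tau)^2)$ arithmetic operations. It assumes no sparsity, energy concentration or spectral gap. For $\tau\le1/2$ and large enough data, the query count is optimal up to logarithms, and the worst-case quantum query speedup for the energies is at most quadratic, again up to logarithms. Even for ordinary principal component analysis, the best previous bound we know is $\tilde O(1/\epsilon^4)$. For a mode isolated by a gap $g$, we also sample from the mode and estimate the magnitude of its overlap with a test field, to error $\xi$, with $\tilde O(1/(g\xi)^2)$ queries.

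## 1 Motivation

SPOD ranks the coherent structures of a flow by energy, one frequency at a time [2]. Its input is a tensor $Q\in\mathbb R^{M\times L\times N_f}$ holding $M$ variables over $L$ blocks of $N_f$ time steps. With $\omega=e^{2\pi i/N_f}$, one forms

$$(\hat Q_k)_{ml}=N_f^{-1/2}\sum_t Q_{mlt}\,\omega^{-kt},\qquad C_k=\hat Q_k\hat Q_k^\dagger .$$

The eigenvalues $\lambda_{k,1}\ge\lambda_{k,2}\ge\cdots$ of $C_k$ are the energies at frequency $k$, and its unit eigenvectors $\psi_{k,r}$ are the modes. We normalize $\|Q\|_F=1$, so the energies sum to one.

The quantum algorithm qSPOD of [1] estimates the energies above $\tau$ with $\tilde O(1/(\epsilon\tau))$ calls to a unitary preparing $|Q\rangle$ and its inverse. The same paper gives a classical algorithm, dSPOD, in the sample-and-query (SQ) model [3]. It applies a sparse FFT [4] to each series it touches, and costs $\tilde O(s\,\mathrm{poly}(1/\epsilon,1/\tau))$ when every series has an $s$-sparse spectrum. Its authors suggest that the size of this polynomial could leave qSPOD with a practical advantage. The classical cost has two possible sources.

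First, is the Fourier transform expensive? A flow can have a few dominant modes while every individual series is broadband. Then $s$ is of order $N_f$, and the bound for dSPOD leaves room for an exponential quantum advantage.

Second, is precision expensive? For $N_f=1$, SPOD is principal component analysis, and the standard method diagonalizes a sampled submatrix of side $\tilde O(1/\epsilon^2)$ [5, 6]. The sharpest results of this kind [7, 8] estimate every eigenvalue of a symmetric matrix $A$ to error $\epsilon\|A\|_F$ from $\tilde O(1/\epsilon^4)$ entries. For an energy of constant size, they guarantee an error of order $\epsilon$. Bakshi and Tang [9] reach a $1/\epsilon^2$ dependence for applying a polynomial to a matrix, but pay the eleventh power of its degree, which must grow with the spectral resolution. Eigenvectors in the SQ model are treated in [3, 6, 10], and a lower bound for sampling from them is proved in [11].

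We show that $\tilde O(1/\epsilon^2)$ queries cover both costs. Section 2.1 replaces the Fourier transform by random time shifts, which lets all frequencies share the same queries. Section 2.2 is the main step. We construct a matrix of side $\tilde O(1/z)$ whose eigenvalues above 1 count exactly the energies above $z$, and give it a bounded, nearly unbiased estimator costing $\tilde O(1/z^2)$ queries. Averaging $\tilde O((z/\epsilon)^2)$ copies resolves the count to within $\epsilon$ in energy, and $z$ cancels from the total cost. Section 2.3 treats isolated modes, Section 2.4 proves lower bounds, and Section 3 compares the algorithms.

Several ingredients are borrowed. The frequency search adapts Kushilevitz and Mansour [12] and Schwarz and Van den Nest [13]. Regularized spectral approximation by sampling is standard in Nyström methods [14]. The counting identity is a form of the Birman–Schwinger principle [15], and Neumann series with independently sampled factors appear, for example, in [16]. The lower bounds are reductions from estimating the bias of a coin.

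## 2 Results

Unmarked norms are Euclidean or operator norms. Time indices are taken modulo $N_f$, and a scalar added to a matrix means a multiple of the identity. Arithmetic is exact. In our bounds, $\tilde O$ hides powers of logarithms of $N_f$ and of the accuracy parameters, and nothing depending on $M$ or $L$.

**Problem 1 (SPOD energies).** *Given $0<\epsilon\le\tau<1$, output with probability at least $9/10$ a list of triples $(\tilde\lambda_{k,r},k,r)$ with $|\tilde\lambda_{k,r}-\lambda_{k,r}|\le\epsilon$. The list must include every $(k,r)$ with $\lambda_{k,r}\ge\tau$ and none with $\lambda_{k,r}<\tau-\epsilon$.*

The problem in [1] also attaches a vector to each energy but requires no accuracy of it. We omit that vector here and return to modes in Section 2.3.

**Assumption 1 (Access).** *Let $p_m=\sum_{l,t}Q_{mlt}^2$. One query reads an entry $Q_{mlt}$, reads a value $p_m$, samples $m$ with probability $p_m$, or, for a given $m$, samples $(l,t)$ with probability $Q_{mlt}^2/p_m$.*

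This is SQ access in the sense of [3] to the $M\times LN_f$ snapshot matrix. The usual binary tree over the entries supports it.

We fix the parameters

$$\gamma=\tfrac1{200},\qquad \beta=(\epsilon/4)^{c_0},\qquad J=\lceil\log_2(1/\beta)\rceil,\qquad n=\lceil c_1J/\mu\rceil,$$

where $c_0,c_1$ are large absolute constants and $\mu\in[\epsilon/40,1]$ is a scale chosen later. *Negligible* means $O(\beta^{1/4})$. For $G\succeq0$ and Hermitian $\tilde G$, write

$$\tilde G\approx G\quad\text{if}\quad -\gamma(G+\mu)\preceq\tilde G-G\preceq\gamma(G+\mu).$$

We use the intrinsic-dimension matrix Bernstein inequality [17, Theorem 7.7.1] in the following form. If a random Hermitian $Z$ has $\|Z\|\le b$, $\|\mathbb EZ^2\|\le v$ and $\operatorname{tr}\mathbb EZ^2\le dv$, then the mean $\bar Z$ of $q$ independent copies satisfies

$$\Pr[\|\bar Z-\mathbb EZ\|>t]\le 8(d+1)\exp\Big(-\frac{qt^2}{2v+2bt}\Big).\tag{1}$$

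(Pad the variance bound with one extra coordinate of value $v$.) Now suppose that random vectors $x,y$ satisfy

$$\|x\|^2+\|y\|^2\le6,\qquad \mathbb E\,xy^\dagger=G\succeq0,\qquad \mathbb E\,xx^\dagger,\ \mathbb E\,yy^\dagger\preceq G+\mu .\tag{2}$$

Let $x',y'$ be their images under $(G+\mu)^{-1/2}$, and let $Z=(x'y'^\dagger+y'x'^\dagger)/2$. Then $Z^2\preceq(\|y'\|^2x'x'^\dagger+\|x'\|^2y'y'^\dagger)/2$, so (1) applies with $b=3/\mu$, $v=6/\mu$ and $d=2/\mu$. Hence the mean $\tilde G$ of $n$ independent copies of $(xy^\dagger+yx^\dagger)/2$ satisfies

$$\mathbb E\tilde G=G,\qquad\|\tilde G\|\le3,\qquad\Pr[\tilde G\approx G]\ge1-\beta.\tag{3}$$

### 2.1 Classical dephasing

qSPOD separates frequencies by dephasing the Fourier register. That channel is the same as a uniformly random cyclic time shift, and shifts preserve SQ access.

**Batches.** Fix $k$, and put $A=\hat Q_k$ and $\rho=A^\dagger A$. The nonzero eigenvalues of $\rho$ are those of $C_k$. A *batch* is a list of $n$ independent indices $m_i\sim p$. We identify it with the $n\times L$ matrix $R$ whose rows are $A_{m_i*}/\sqrt{np_{m_i}}$. Only the indices are stored.

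By Parseval's identity, $\|A_{m*}\|^2\le p_m$, so $\|R\|\le1$. Also $\mathbb ER^\dagger R=\rho$. Call $R$ *good* if $R^\dagger R\approx\rho$. Applying (3) with $x=y=A_{m*}^\dagger/\sqrt{p_m}$ shows that a batch is good with probability at least $1-\beta$.

**Gram samples.** Stack any three batches, not necessarily distinct, into a $3n\times L$ matrix $S$. We estimate $G=SS^\dagger$. List the indices of $S$ twice, as $m_1,\dots,m_{6n}$, and draw independent uniform shifts $h_1,\dots,h_{6n}\in\mathbb Z_{N_f}$. Set

$$f_i(l,t)=\frac{Q_{m_i,l,t+h_i}}{\sqrt{p_{m_i}}},\qquad \pi(l,t)=\frac1{6n}\sum_if_i(l,t)^2 .$$

Draw $(l,t)\sim\pi$ by choosing a uniform $i$, sampling from row $m_i$ and undoing its shift. With $O(n)$ queries, compute

$$\zeta_i=\frac{\omega^{-kh_i}f_i(l,t)}{\sqrt{n\,\pi(l,t)}},\qquad i=1,\dots,6n .$$

Then $\|\zeta\|^2=6$ and

$$\mathbb E[\zeta_i\bar\zeta_j\mid h]=\frac1n\sum_{l,t}\omega^{-k(h_i-h_j)}f_i(l,t)f_j(l,t).$$

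For $i=j$ this equals $1/n\le\mu$. For $i\ne j$ the two shifts are independent. Since $\mathbb E_h\,\omega^{-kh}Q_{m,l,t+h}=\omega^{kt}A_{ml}/\sqrt{N_f}$, we get

$$\mathbb E\,\zeta_i\bar\zeta_j=\frac{A_{m_i*}A_{m_j*}^\dagger}{n\sqrt{p_{m_i}p_{m_j}}}.$$

The two halves $x,y$ of $\zeta$ therefore satisfy (2). We call the resulting matrix $\tilde G$ in (3) a *Gram sample*. It costs $O(n^2)$ queries and $O(n^3)$ operations. The frequency enters only through the phases, so the queries do not depend on $k$.

**Locating the frequencies.** The weights $w_k=\operatorname{tr}C_k$ sum to one, and only frequencies with $w_k\ge\tau$ can carry a required energy. The autocorrelation of the data is

$$c(h)=\sum_{m,l,t}Q_{mlt}Q_{m,l,t+h}=\sum_kw_k\omega^{kh}.$$

Sample $(m,l,t)$ with probability $(Q_{mlt}^2+Q_{m,l,t+h}^2)/2$, and divide $Q_{mlt}Q_{m,l,t+h}$ by that probability. This gives an unbiased estimate of $c(h)$ in $[-1,1]$ from $O(1)$ queries.

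For $B$ a power of two, $b\in\mathbb Z_B$, and independent uniform $h,h'\in\{0,\dots,B-1\}$, define

$$D_B(b)=\mathbb E\big[c(h-h')e^{-2\pi ib(h-h')/B}\big]=\sum_kw_k\Big|\frac1B\sum_{h<B}e^{2\pi ih(k/N_f-b/B)}\Big|^2 .$$

This is the outcome distribution of phase estimation. It sums to one over $b$, and $D_B(b)\ge4w_k/\pi^2>0.4w_k$ whenever $b/B$ is within $1/(2B)$ of $k/N_f$ on the circle.

Start with the list $\{0\}$ at $B=1$, and double $B$ until $B\ge N_f$. At each doubling, replace each $b$ by the candidates $2b-1,2b,2b+1$. Estimate their $D_B$ values to error $\tau/10$, and keep those with estimate at least $0.3\tau$. Abort if more than $5/\tau$ remain.

If all estimates are accurate, there is no abort. By induction, the list also contains a point within $1/(2B)$ of every $k/N_f$ with $w_k\ge\tau$. Each final point is that close to at most two frequencies, so we obtain a set $\mathcal K$ of at most $10/\tau$ frequencies containing all the required ones.

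The candidates at one level share fresh samples. By Hoeffding's inequality and a union bound, the search succeeds with probability $0.99$ using

$$O\big(\tau^{-2}\log N_f\,\log(\tau^{-1}\log(4N_f))\big)\tag{4}$$

queries and $\tilde O(\tau^{-2}\min\{N_f,1/\tau\})$ operations.

### 2.2 Dequantized energies

Fix $k$ and a good *reference batch* $R_0$, and put $P=(R_0^\dagger R_0+\mu)^{-1}$. The definition of goodness gives

$$R_0^\dagger R_0\preceq2(\rho+\mu),\qquad\|P^{1/2}\rho P^{1/2}\|\le2,\qquad\|RP^{1/2}\|^2\le\tfrac43\ \text{ for good }R.\tag{5}$$

**Counting.** Let $\nu(z)$ be the number of eigenvalues of $\rho$ exceeding $z$. For $z>2\mu$, define

$$\Gamma_z=P^{-1}-\frac\mu z\rho=R_0^\dagger R_0-\frac\mu z(\rho-z),\qquad F(z)=R_0\Gamma_z^{-1}R_0^\dagger\in\mathbb C^{n\times n}.$$

By (5), $\Gamma_z$ is positive definite and

$$\Gamma_z^{-1}=\sum_{j\ge0}(\mu/z)^jP(\rho P)^j.\tag{6}$$

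The matrix $F(z)$ has the same nonzero eigenvalues as $\Gamma_z^{-1/2}R_0^\dagger R_0\Gamma_z^{-1/2}$. Let $\theta>-1$. By Sylvester's law of inertia, the number of its eigenvalues above $1+\theta$ equals the number of positive eigenvalues of $R_0^\dagger R_0-(1+\theta)\Gamma_z$. This last matrix is a positive multiple of

$$\rho-z-\frac{\theta z}{(1+\theta)\mu}R_0^\dagger R_0 .\tag{7}$$

In particular, $F(z)$ has exactly $\nu(z)$ eigenvalues above 1, although $R_0$ is only a constant-accuracy sketch.

The count is stable. Suppose $z\in[20\mu,40\mu]$ and $z\ge\epsilon/2$. Put $\alpha=\epsilon/(2000z)$ and $\eta=160\alpha<1/3$. For $\theta=\pm\alpha$, (5) places the last term of (7) between $-\eta(\rho+z)$ and $\eta(\rho+z)$. The number of positive eigenvalues of (7) is therefore between $\nu(z\frac{1+\eta}{1-\eta})$ and $\nu(z\frac{1-\eta}{1+\eta})$. Both arguments are within $3\eta z\le\epsilon/4$ of $z$.

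By Weyl's inequality, if a Hermitian $\tilde F(z)$ is within $\alpha$ of $F(z)$, its number $\tilde\nu(z)$ of eigenvalues above 1 satisfies

$$\nu(z+\epsilon/4)\le\tilde\nu(z)\le\nu(z-\epsilon/4).\tag{8}$$

It remains to estimate $F(z)$, which we do in two steps.

**Links.** Given batches $R',R''$, we construct a random matrix, called a *link*, of norm at most 5. When $R'$ and $R''$ are good, its mean will be negligibly far from $R'PR''^\dagger$. The construction uses only Gram samples, and we analyze it for good batches.

Stack $R_0,R',R''$ into $S$, and let $\Pi$ project onto the first $n$ of the $3n$ coordinates. Put

$$G=SS^\dagger,\qquad H=G+\mu,\qquad X=(\Pi G+\mu)^{-1},\qquad W=SPS^\dagger .$$

The inverse exists because $\Pi G$ has nonnegative eigenvalues. The target $R'PR''^\dagger$ is a block of $W$, and $\|W\|\le4$ by (5).

From $S^\dagger(\Pi G+\mu)=P^{-1}S^\dagger$ we get $S^\dagger X=PS^\dagger$. Consequently

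$$W=GX,\qquad\mu X=I-\Pi W,\qquad\mu X^\dagger GX=\mu SP^2S^\dagger\preceq W,$$

so $\mu\|H^{1/2}X\|^2\le4+25$. Moreover, $X\Pi$ is the inverse of the first diagonal block of $H$, padded with zeros. Thus $K=H^{1/2}X\Pi H^{1/2}$ is an orthogonal projector.

Draw a pilot Gram sample $\tilde G$, and suppose that $\tilde G\approx G$. Let $\Delta=G-\tilde G$ and $\tilde X=(\Pi\tilde G+\mu)^{-1}$. The identity

$$H^{1/2}\tilde X=\big(I-KH^{-1/2}\Delta H^{-1/2}\big)^{-1}H^{1/2}X$$

shows that $\tilde X$ exists and that

$$\mu\|H^{1/2}\tilde X\|^2\le\frac{29}{(1-\gamma)^2}\le30,\qquad\|H^{1/2}\tilde X\Pi H^{1/2}\|\le2.\tag{9}$$

Next, $(\tilde G\Pi+\mu)G-\tilde G(\Pi G+\mu)=\mu\Delta$ gives $W=\tilde X^\dagger\tilde G+\mu\tilde X^\dagger\Delta X$. Expanding $X=(I+\tilde X\Pi\Delta)^{-1}\tilde X$ yields

$$W=\tilde X^\dagger\tilde G+\mu\sum_{j\ge0}(-1)^j\tilde X^\dagger\Delta(\tilde X\Pi\Delta)^j\tilde X.\tag{10}$$

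Draw further independent Gram samples $\tilde G_0,\dots,\tilde G_J$, set $\Delta_i=\tilde G_i-\tilde G$, and compute

$$W'=\tilde X^\dagger\tilde G+\mu\sum_{j=0}^J(-1)^j\tilde X^\dagger\Delta_0(\tilde X\Pi\Delta_1)\cdots(\tilde X\Pi\Delta_j)\tilde X.\tag{11}$$

Replace $W'$ by zero if it is undefined or has norm above 5. The link is the appropriate block of the result.

To bound the bias, condition on the pilot and put $\delta_i=\|H^{-1/2}\Delta_iH^{-1/2}\|$. By (9), term $j$ of (11) has norm at most $15\prod_{i=0}^j(2\delta_i)$. The same bound holds in (10) with $\gamma$ in place of each $\delta_i$. Hence $\|\tilde X^\dagger\tilde G\|\le4.2$, and the tail of (10) beyond $J$ has norm at most $2^{-J}\le\beta$. By independence, the mean of (11) is within $\beta$ of $W$.

Each $\delta_i$ is at most $2\gamma$ except with probability $\beta$, and is always at most $6/\mu$. So $\mathbb E\delta_i^2\le9\gamma^2$ when $c_0$ is large. The termwise bound now gives

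$$\Pr[\|W'\|>5]\le(J+1)\beta,\qquad(\mathbb E\|W'\|^2)^{1/2}\le4.2+15\sum_{j\ge1}(6\gamma)^j\le5 .$$

By Cauchy–Schwarz, the replacement by zero moves the mean by at most $5\sqrt{(J+1)\beta}$. A failed pilot contributes at most $9\beta$. The bias is therefore negligible. A link costs $O(Jn^2)$ queries and $O(Jn^3)$ operations.

**Chains.** Let $R_*$ be any good batch and let $z\ge20\mu$. We now estimate $R_*\Gamma_z^{-1}R_0^\dagger$. Draw fresh batches $R_1,\dots,R_J$, write $W_{ab}=R_aPR_b^\dagger$, and consider

$$Y=W_{*0}+\sum_{j=1}^J(\mu/z)^j\,W_{*1}W_{12}\cdots W_{j-1,j}W_{j0}.\tag{12}$$

Since $\mathbb ER_i^\dagger R_i=\rho$, product $j$ has mean $R_*P(\rho P)^jR_0^\dagger$. By (5) and (6), $\mathbb EY$ is within $10^{-J}$ of $R_*\Gamma_z^{-1}R_0^\dagger$.

A *chain* is (12) with each of its $2J+1$ matrices $W_{ab}$ replaced by an independent link. Its norm is at most $5\sum_{j\ge0}4^{-j}<7$.

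If all the batches are good, independence of the links and telescoping bound the conditional bias of product $j$ by $(j+1)5^j$ times the bias of one link. The weighted sum of these errors is negligible.

The event that some batch is bad has probability at most $J\beta$. The variables $\|R_iP^{1/2}\|^2$ are independent and never exceed $1/\mu$, so by (5) each has second moment at most 4. Product $j$ in (12) has norm at most $2\prod_{i=1}^j\|R_iP^{1/2}\|^2$, which gives $\mathbb E\|Y\|^2\le9$. Bad batches thus contribute at most $3\sqrt{J\beta}+7J\beta$. Altogether,

$$\|\text{chain}\|\le7,\qquad\big\|\mathbb E[\text{chain}]-R_*\Gamma_z^{-1}R_0^\dagger\big\|=O(\beta^{1/4}).\tag{13}$$

**The algorithm.** Take the grid of points $z_i=\tau-\epsilon/2+i\epsilon/4\le2$, for $i\ge0$. Assign each point to a scale $\mu\in\{\tau/40,\tau/20,\tau/10,\dots\}$ with $z_i\in[20\mu,40\mu]$. There are $O(J)$ scales.

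At each scale, draw a reference batch and average the Hermitian parts of $O(J\mu^2/\epsilon^2)$ independent chains with $R_*=R_0$. A chain is a polynomial in $\mu/z$, so the same chains serve every grid point of the scale. Call the average $\tilde F(z)$. By (13) and (1), it is within $\alpha$ of $F(z)$ except with probability $\beta$. Hence (8) holds on the whole grid except with probability $O(\beta/\epsilon)$, including the chance of a bad reference batch.

For each $r\le\tilde\nu(z_0)$, report the largest grid point $z$ with $\tilde\nu(z)\ge r$. By (8) at $z_0$, every energy at least $\tau$ is reported, and every reported energy exceeds $\tau-3\epsilon/4$. By (8) at $z$ and at the next grid point,

$$z-\epsilon/4<\lambda_{k,r}\le z+\epsilon/2 .$$

One scale uses $O(J\mu^2/\epsilon^2)\cdot O(J^2n^2)=O(J^5/\epsilon^2)$ queries. It uses $O(J^6/(\epsilon^2\mu))$ operations, including one inertia computation per grid point.

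No query depends on $k$. We therefore make the queries once and repeat only the arithmetic for each $k\in\mathcal K$. A union bound over $\mathcal K$ adds failure probability $O(\beta/(\epsilon\tau))\le0.01$. This proves our main result.

**Result 1 (Energies).** *Under Assumption 1, a classical algorithm solves Problem 1 for every normalized $Q$ with*

$$O\Big(\epsilon^{-2}\log^6(4/\epsilon)+\tau^{-2}\log N_f\,\log\big(\tau^{-1}\log(4N_f)\big)\Big)=\tilde O(\epsilon^{-2})$$

*queries and $\tilde O(\epsilon^{-2}\tau^{-1}\min\{N_f,\tau^{-1}\})$ arithmetic operations.*

To compare with [7, 8], take $N_f=1$ and run the algorithm with threshold and precision $\epsilon^2$. On their budget of $\tilde O(\epsilon^{-4})$ queries, it determines each singular value $\sigma$ of a normalized matrix to error $O(\min\{\epsilon,\epsilon^2/\sigma\})$, where their error is $\epsilon$. It does not recover the signs of eigenvalues, which their methods do.

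### 2.3 Dequantized modes

Suppose $\lambda=\lambda_{k,r}$ is simple and lies at distance at least $g$ from zero and from every other eigenvalue of $C_k$. Write $\psi=\psi_{k,r}$. Run Section 2.2 at this one frequency with $\tau=g$ and $\epsilon=cg\xi$, for a small constant $c$. Except with probability $O(\beta/\epsilon)$, we obtain a grid point $z$ with $|z-\lambda|\le\epsilon$, a good reference batch at its scale $\mu$, and an accurate $\tilde F(z)$.

**An implicit mode.** At $z=\lambda$ and $\theta=0$, the matrix (7) is singular, so $F(\lambda)$ has eigenvalue 1. Since $\lambda\ge10\mu$, the series (6) gives $\|F(z)-F(\lambda)\|=O(\epsilon/z)$. Let $\phi$ be a unit eigenvector of $\tilde F(z)$ with eigenvalue nearest 1. Then $e=F(z)\phi-\phi$ has norm $O(\epsilon/z)$.

Define $v=\Gamma_z^{-1}R_0^\dagger\phi$ and $u=Av$. Then $R_0v=\phi+e$, and the definition of $\Gamma_z$ gives

$$(\rho-z)v=(z/\mu)R_0^\dagger e.\tag{14}$$

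By (5), $R_0^\dagger e=(\rho+\mu)^{1/2}e'$ with $\|e'\|\le2\|e\|$. Every eigenvalue $\lambda'\ne\lambda$ of $\rho$ has $|\lambda'-z|\ge g/2$, so

$$\frac{\sqrt{\lambda'(\lambda'+\mu)}}{|\lambda'-z|}=O(z/g).$$

Reading (14) in the eigenbasis of $\rho$ shows that the part of $u$ orthogonal to $\psi$ has norm $O(\epsilon/g)$.

We also need $\|u\|$ to be of constant size. Equations (5) and (6) give $\|u\|\le2$. Pairing (14) with $v$ gives $\mu\|v\|^2\le\|u\|^2/20+2\|e\|\le1$. Then (5) yields

$$\|\phi+e\|^2\le2\|u\|^2+2\mu\|v\|^2\le2.1\|u\|^2+4\|e\|,$$

so $\|u\|\ge1/2$ for small $c$. Thus $u/\|u\|$ is within $O(c\xi)$ of $\psi$, up to a phase.

**Reading the mode.** For a fresh batch $R$, the vector $Rv$ has entries $u_{m_i}/\sqrt{np_{m_i}}$, and $\mathbb E\|Rv\|^2=\|u\|^2$. Apply a chain with $R_*=R$ to $\phi$, obtaining $\tilde u$ with $\|\tilde u\|\le7$. Using (13) for good $R$ and $\|Rv\|\le\mu^{-1/2}$ otherwise, $\mathbb E[\tilde u\mid R]-Rv$ has negligible root mean square. Each chain costs $\tilde O(g^{-2})$ queries, since $\mu=\Omega(g)$.

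For a unit test field $a$, put $\tilde a_i=a_{m_i}/\sqrt{np_{m_i}}$. Then $\mathbb E\|\tilde a\|^2\le1$ and $\mathbb E\langle\tilde a,Rv\rangle=\langle a,u\rangle$. So $\langle\tilde a,\tilde u\rangle$ estimates $\langle a,u\rangle$ with negligible bias and second moment at most 49. Two independent chains from the same $R$ likewise give a bounded estimate $\langle\tilde u,\tilde u'\rangle$ of $\|u\|^2$ with negligible bias. By Chebyshev's inequality, $O(\xi^{-2})$ repetitions determine $|\langle a,u\rangle|/\|u\|$ to error $\xi/2$ with probability $0.99$.

To sample, average $O(\xi^{-2})$ chains from one fresh $R$. This gives $\bar u$ with $\|\bar u\|\le7$ and $\mathbb E\|\bar u-Rv\|^2\le(c\xi)^2$. Output $m_i$ with probability $|\bar u_i|^2/49$, and otherwise retry. By Cauchy–Schwarz, the output probabilities of one attempt are within $O(c\xi)$, in $\ell_1$, of $|u_m|^2/49$. These have total mass at least $1/196$, so $O(\log(2/\xi))$ attempts suffice. We have shown the following.

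**Result 2 (Modes).** *Let $k,r$ and $g,\xi\in(0,1)$ be given. Suppose that $\lambda_{k,r}$ is simple and at distance at least $g$ from zero and from the other eigenvalues of $C_k$. Under Assumption 1, $\tilde O(1/(g\xi)^2)$ queries suffice for each of these tasks:*

*(a) estimating $|\langle a,\psi_{k,r}\rangle|$ to error $\xi$ with probability $9/10$, given entry queries to a unit vector $a$;*

*(b) drawing one sample within total variation distance $\xi$ of the distribution $|(\psi_{k,r})_m|^2$.*

### 2.4 Lower bounds

In each instance below, the magnitudes of all entries are fixed and only signs are hidden. Norms and sampling distributions then carry no information, and a query reveals at most one sign. By the chain rule for relative entropy and Pinsker's inequality, distinguishing independent signs of mean $b$ from those of mean $b'$, where $b,b'\in[0,0.9]$, with constant advantage takes $\Omega(|b-b'|^{-2})$ queries, even adaptively.

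**Energies.** Let $s\ge2$ divide $N_f$, and put $d=sML$. For $x\in\{\pm1\}^{M\times L\times s}$, define

$$Q_{mlt}=x_{m,l,\,t\bmod s}\big/\sqrt{MLN_f}.$$

Every series has period $s$ and hence an $s$-sparse spectrum. Let $\bar x$ be the $M\times L$ matrix of time averages, and put $\sigma(x)=\sqrt{\lambda_{0,1}}=\|\bar x\|/\sqrt{ML}$. This is a maximum of linear forms in $x$ of norm at most $d^{-1/2}$. For independent signs, the Efron–Stein inequality gives

$$\operatorname{Var}\sigma\le\mathbb E\sum_i\big(\sigma(x)-\sigma(x^{(i)})\big)_+^2\le4/d,$$

where $x^{(i)}$ has sign $i$ resampled.

Let $f(b)=\mathbb E\sigma$ for signs of mean $b$. This function is continuous, with $f(0)\le s^{-1/2}<0.8$ and, by Jensen's inequality, $f(0.9)\ge0.9$. Put $h=100\max\{\epsilon,d^{-1/2}\}$ and assume $h\le1/20$. For $0\le i\le\lfloor0.1/h\rfloor$, let $b_i$ be the least $b\ge0$ with $f(b)=0.8+ih$. Two consecutive $b_i$ differ by at most $20h$.

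Under either of these two biases, $\sigma$ is within $h/5$ of its mean with probability at least $0.99$. On those events, $\lambda_{0,1}$ exceeds $1/2$, and its two ranges are more than $2\epsilon$ apart. An algorithm for Problem 1 with $\tau\le1/2$ thus distinguishes the biases and needs $\Omega(h^{-2})$ queries.

For quantum algorithms, take $M=L=1$ and $s=N_f$, so that $\lambda_{0,1}$ is the squared mean of $N_f$ signs. State preparation, its inverse and coherent SQ operations each cost $O(1)$ sign queries. Nayak and Wu [18] show that distinguishing Hamming weights $w$ and $w'$, with $w$ the farther from $N_f/2$, takes $\Omega(\sqrt{w(N_f-w)}/|w-w'|)$ quantum queries. Apply this to two means in $[0.8,0.9]$ that differ by between $2\epsilon$ and $4\epsilon$.

**Overlaps.** Take $M=2$, $N_f=1$, $g\le1/3$ and $\xi\le1/20$. Let column $l$ of $Q$ be $(\sqrt{1+g},\,x_l\sqrt{1-g})^{\mathsf T}/\sqrt{2L}$. With $\kappa=\sqrt{1-g^2}\sum_lx_l/L$ and $a=(1,1)^{\mathsf T}/\sqrt2$,

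$$C_0=\frac12\begin{pmatrix}1+g&\kappa\\ \kappa&1-g\end{pmatrix},\qquad|\langle a,\psi_{0,1}\rangle|^2=\frac12+\frac{\kappa}{2\sqrt{g^2+\kappa^2}} .$$

The gap is at least $g$. Mean signs $0$ and $20g\xi$ give squared overlaps more than $6\xi$ apart, hence overlaps more than $3\xi$ apart. For large $L$ the empirical mean concentrates, so estimating the overlap distinguishes these two biases. The three reductions give our last result.

**Result 3 (Optimality).** *There is an absolute constant $C$ such that the following hold.*

*(a) Let $\epsilon\le\tau\le1/2$, let $s\ge2$ divide $N_f$, and let $\min\{\epsilon^{-2},sML\}\ge C$. Problem 1 requires $\Omega(\min\{\epsilon^{-2},sML\})$ classical queries, even if every series is $s$-sparse and one mode carries at least half of the energy.*

*(b) Let $\epsilon\le\tau\le1/2$, $\epsilon\le1/C$ and $N_f\ge C/\epsilon$. Problem 1 requires $\Omega(1/\epsilon)$ quantum queries, even with coherent SQ access.*

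*(c) For $g\le1/3$, $\xi\le1/20$ and large enough $L$, the task in Result 2(a) requires $\Omega(1/(g\xi)^2)$ classical queries, already for $M=2$ and $N_f=1$.*

An $s$-sparse spectrum is determined by $2s$ consecutive samples, by the Vandermonde determinant. So $2sML$ queries determine an $s$-sparse tensor. Under the conditions of part (a), the classical query complexity is therefore

$$\tilde\Theta\big(\min\{\epsilon^{-2},\,sML\}\big).$$

Up to logarithms, sparsity lowers the worst-case query count only when it becomes cheaper to reconstruct the whole data set.

## 3 Conclusion

| | Queries | Access model | Conditions |
|---|---|---|---|
| qSPOD [1] | $\tilde O(1/(\epsilon\tau))$ | State preparation and inverse | |
| dSPOD [1] | $\tilde O(s\,\mathrm{poly}(1/\epsilon,1/\tau))$ | SQ | $s$-sparse series |
| Result 1 | $\tilde O(1/\epsilon^2)$ | SQ (Assumption 1) | |
| Result 3(a) | $\Omega(1/\epsilon^2)$ | SQ | $\tau\le1/2$, small $\epsilon$, large data |
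| Result 3(b) | $\Omega(1/\epsilon)$ | Quantum | $\tau\le1/2$, small $\epsilon$, large data |

Table 1: Worst-case query bounds for estimating the SPOD energies above $\tau$ to error $\epsilon$.

For $\tau\le1/2$ and large data, the classical query complexity of the SPOD energies is $\tilde\Theta(1/\epsilon^2)$. Up to logarithms, no quantum algorithm improves on it more than quadratically. When $\epsilon$ and $\tau$ are comparable, it already matches the stated bound of qSPOD, although the two algorithms query different oracles. Our operation count is at most the square of that bound, up to logarithms.

The quadratic limit concerns energies in the worst case. It does not exclude larger speedups for other outputs or for promised families, such as the near-quartic separation for sampling a principal component in [11]. We have not shown that our operation count is optimal. It remains open whether $\tilde O(1/\epsilon^2)$ operations suffice, and whether the same query bound holds when the only classical operations are reading an entry and sampling an index with probability $Q_{mlt}^2$.
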